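# Tight Bounds for External Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A file of $m$ entries from $[n]$ is stored in blocks of size $B$, and a tester pays for each block it reads. We determine the cost of testing whether the empirical distribution of the file equals a given distribution or is $\epsilon$-far from it. With error probability $\delta$, the cost is

$$\Theta\left(\min\left\{\frac mB,\ \frac{\sqrt{\min\{n,\,m/B,\,\epsilon m\}\log(1/\delta)}+\log(1/\delta)}{\epsilon^2}\right\}\right)$$

for all $n\ge2$, $m$, $B$, $\delta\le 1/3$, and all $\epsilon$ below an absolute constant. The previous bound, due to Andoni, Indyk, Onak and Rubinfeld, was $O(\epsilon^{-3}\sqrt{m/B}\,\mathrm{polylog}(Bn))$ for constant $\delta$.

For uniformity we give a finer bound that depends on $m/n$, and we prove it optimal whenever it is at most $(m/B)^{0.99}$. Our lower bound also shows that the dependence on $\epsilon$ previously stated for uniformity cannot hold in general.

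## 1 Introduction

Checking the histogram of a large file by sampling is well understood when each sample is a single entry. Let $L=\ln(1/\delta)$. Testing identity to a known distribution on $[n]$ with error probability $\delta$ takes $\Theta((\sqrt{nL}+L)/\epsilon^2)$ independent samples [10, 11, 5].

A disk, however, returns a whole block of $B$ entries, and these can be arbitrarily correlated. This distinguishes the setting from models with independent draws from several sources [6]. Andoni, Indyk, Onak and Rubinfeld [3] discovered that the extra entries are useful nonetheless. Write $N=m/B$ for the number of blocks. For constant $\delta$, they give:

- an identity tester with $O(\epsilon^{-3}\sqrt N\,\mathrm{polylog}(Bn))$ queries, for $m\le nB/2$ and $n^{-0.1}<\epsilon<0.1$;
- a uniformity tester with a stated bound of $O(\epsilon^{-1}\sqrt N\log B)$ queries, for $m\le nB$;
- a lower bound of $\Omega(\sqrt N)$, for $m\le nB$.

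We know of no later improvement of these bounds.

**Our Results.** We show that the complexity of identity testing is $\Theta(Q_{\rm id})$, where

$$Q_{\rm id}=\min\left\{N,\ \frac{\sqrt{\min\{n,N,\epsilon m\}\,L}+L}{\epsilon^2}\right\}.$$

The upper bound saves a factor of $1/\epsilon$ and all logarithmic factors over [3], and it needs no relation between the parameters. The lower bound holds for adaptive testers.

For uniformity we may assume that $s=m/n$ is an integer, since otherwise no file is uniform. Put $\sigma=\min\{s,1/\epsilon\}$ and $K=\min\{n,N\}$. We give a tester with $O(Q_{\rm un})$ queries, where

$$Q_{\rm un}=\min\left\{N,\ \frac{\sigma}{\epsilon}\left(\sqrt{KL}+L\right),\ N\left(\frac{L}{\epsilon N}\right)^{1/(s+1)}\right\}.$$

For $m=O(n)$ and constant $\delta$ this is $O(\sqrt N/\epsilon)$, without the factor $\log B$. The bound is optimal if $Q_{\rm un}\le N^{0.99}$, or $s\ge\ln(1/\epsilon)$, or one of $s$ and $B$ is bounded. In the remaining cases we prove optimality only within a factor $O(\sqrt{\min\{B,s,\ln(1/\epsilon)\}})$.

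The factor $\sigma$ is necessary, and this corrects [3, Theorem 3.1]. For $B=s=1/\epsilon$ and large $N$ we prove a lower bound of $\Omega(\sqrt N/\epsilon^2)$, which exceeds the upper bound stated there. The discrepancy traces to [3, Proposition 3.6], which asserts $\sum_ip_i^2\ge(1+\epsilon)/n$ for $p$ that is $\epsilon$-far from uniform. The example $p_i=(1\pm\epsilon)/n$ gives only $(1+\epsilon^2)/n$.

Our main tester keeps the outline of [3]: a pretest for overrepresented elements, and a count of collisions between two samples. We analyze it as a test that first learns a score and then evaluates it, as Gerber, Han and Polyanskiy [7] do for independent samples. We measure separation by a Hellinger-type distance, as in [4]. The new observation is that the pretest can be run on the learning sample itself, where it controls the cost of truncating the score to $[0,1]$. This makes bucketing unnecessary and gives exponential tails.

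The lower bound starts from Paninski's paired perturbations [10]. The difficulty is that a tester may see all copies of an element and so detect an arbitrarily small surplus. We hide the surplus by additive secret sharing, with shares of geometrically decreasing size. One step uses the principle behind dithered quantization [8].

**Application to Tolerant Testing.** At no extra cost, our main tester accepts every file within distance $\min\{\epsilon/2,1/\sqrt N\}$ of the target. The tolerance stated in [3] is $O(\epsilon/(B\sqrt N\log B))$, and it is stated only for uniformity.

**Conventions.** The empirical distribution is $p$ and the target is $q$. They are $\epsilon$-far if $\|p-q\|_1\ge\epsilon$. We assume $0<\epsilon\le1$ and $0<\delta\le1/3$. Query bounds are worst-case, and all implied constants are absolute.

## 2 Distinctness Problem: Finding One Copy Too Many

We begin with the third term of $Q_{\rm un}$. The argument extends that of [3, Theorem 2.2], which treats $s=1$. Here and later we use the following standard inequalities.

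**Fact 2.1** (Chernoff; Hoeffding [9]). *Let $X$ be a sum of independent $[0,1]$-valued variables, and let $a,u>0$. If $\mathbb EX\le u$, then $\Pr[X\ge u+a]\le e^{-a^2/(2u+a)}$. If $\mathbb EX\ge u$, then $\Pr[X\le u-a]\le e^{-a^2/(2u)}$. Sampling from a finite population without replacement, instead of with replacement, does not increase the expectation of any convex function of the sample sum. Both bounds therefore hold for it too.*

**Theorem 2.2.** *Let $s\ge1$. Suppose at least $\epsilon m/2$ entries must be deleted before every element occurs at most $s$ times. Then $O(N(L/\epsilon N)^{1/(s+1)})$ block queries find $s+1$ copies of some element with probability at least $1-\delta$.*

*Proof.* A *witness* is a set of at most $s+1$ blocks that holds $s+1$ copies of one element. Take a maximal family of disjoint witnesses, and let $F$ be its size. Deleting its blocks leaves no witness, so $F(s+1)B\ge\epsilon m/2$.

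Let $r=6(L/\epsilon N)^{1/(s+1)}$. If $r\ge1$, read the file. Otherwise select each block independently with probability $r$, and read the selection unless it has more than $2rN$ blocks. As $rN\ge6L$, the selection is too large with probability at most $\delta^2$. It contains no witness with probability at most $\exp(-Fr^{s+1})\le\delta^2$. □

## 3 Testing Uniformity

**Theorem 3.1.** *Uniformity can be tested with error probability $\delta$ using $O(Q_{\rm un})$ block queries.*

The main tool is the tester in Figure 1. We describe it for an arbitrary target $q$, because Section 4 uses it too.

---

BLOCK-TEST$(q,\eta,\zeta,\delta)$, for $0<\eta\le1$ and $\zeta\ge0$

Let $Q=\lceil(128\sqrt{NL}+8\zeta N)/\eta\rceil$, and assume $Q\le N$. Let $r=Q/N$ and $\tau=r\eta/16$.

**Pretest**

1. Read $Q$ random blocks without replacement. Let $X_i$ be the number of copies of $i$ in them.
2. Reject if $\sum_i\max\{X_i/m-q_i,0\}>\tau$.

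**Test**

3. Give element $i$ the score $\psi_i=\min\{1,X_i/(mq_i)\}$, or $\psi_i=0$ if $q_i=0$.
4. Independently read $Q$ random blocks with replacement from all $N$ blocks. Let $Z$ be the average score of their entries.
5. Reject if $Z>\langle\psi,q\rangle+3\tau$. Otherwise accept.

Figure 1: The block tester.

---

### 3.1 Analysis: Proof of Theorem 3.1

Define

$$h=\sum_i\min\left\{\frac{(p_i-q_i)^2}{q_i},\ p_i+q_i\right\},\qquad f_i=\min\left\{\frac{p_i}{q_i}-1,\ 2\right\}.$$

If $q_i=0$, we take the summand to be $p_i$ and set $f_i=2$.

**Proposition 3.2.** *We have $\sum_ip_if_i=h$, $\sum_ip_if_i^2\le4h$ and $h\ge\|p-q\|_1^2/2$. If $q$ is uniform and $s=m/n$ is an integer, then also $h\ge\|p-q\|_1/s$.*

*Proof.* Consider separately $p_i\le3q_i$ and $p_i>3q_i$. In both cases the $i$-th summand of $h$ equals $p_if_i-(p_i-q_i)$ and is at least $p_if_i^2/4$. Summing gives the first two claims. The summand is also at least $(p_i-q_i)^2/(p_i+q_i)$, so Cauchy–Schwarz gives the third. For the last claim, every nonzero $|p_i-q_i|$ is at least $1/m=q_i/s$. □

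**Lemma 3.3.** *If $h\ge\eta$, then with probability at least $1-\delta^2$ either the pretest rejects or $\langle\psi,p-q\rangle\ge6\tau$.*

*Proof.* Let $o_i=\max\{X_i/m-q_i,0\}$, so that $q_i\psi_i=X_i/m-o_i$. Let $Y_\alpha\in[-1,2]$ be the average of $f$ over the entries of block $\alpha$, and let $S$ be the first sample. We have $p_i-q_i\ge q_if_i$ and $\psi_i\ge0$. Hence, if the pretest passes,

$$\langle\psi,p-q\rangle\ \ge\ \sum_i\left(\frac{X_i}{m}-o_i\right)f_i\ \ge\ \frac1N\sum_{\alpha\in S}Y_\alpha-2\tau.$$

For a random block, Proposition 3.2 and Jensen's inequality give $\mathbb EY=h$ and $\mathbb EY^2\le4h$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{-Y/16}\le e^{-3h/64}$. By Fact 2.1 and Markov's inequality,

$$\Pr\Big[\sum_{\alpha\in S}Y_\alpha\le Qh/2\Big]\le e^{Qh/32-3Qh/64}=e^{-Qh/64}\le\delta^2.$$

The last step uses $L\le N$, which follows from $Q\le N$. Finally, $Qh/(2N)\ge8\tau$. □

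**Lemma 3.4.** *With probability at least $1-\delta$,* BLOCK-TEST *accepts if $\|p-q\|_1\le\zeta$ and rejects if $h\ge\eta$.*

*Proof.* Fix the first sample, and let $z=\langle\psi,q\rangle\le\sum_iX_i/m=r$. Then $QZ$ is a sum of $Q$ independent $[0,1]$-valued variables of mean $\langle\psi,p\rangle$. Note that $z+6\tau\le2r$ and $Q\tau^2/(2r)=Q^2\eta^2/(512N)\ge2L$.

Suppose $\|p-q\|_1\le\zeta$. Then $\sum_i\max\{p_i-q_i,0\}\le\zeta/2\le\tau$. As $X_i\le mp_i$, the pretest passes. Also $\langle\psi,p\rangle\le z+\tau$. By Fact 2.1, Step 5 rejects with probability at most $e^{-Q\tau^2/(2r)}\le\delta^2$.

If instead $\langle\psi,p\rangle\ge z+6\tau$, Fact 2.1 gives the same bound on the probability that Step 5 accepts. Lemma 3.3 completes the proof. □

**Corollary 3.5.** *For every $q$ and $0\le\zeta<\epsilon$, one can distinguish $\|p-q\|_1\le\zeta$ from $\|p-q\|_1\ge\epsilon$ with error probability $\delta$ using $O((\sqrt{NL}+\zeta N)/\epsilon^2)$ queries. For uniform $q$ and integer $s$, the factor $1/\epsilon^2$ improves to $\sigma/\epsilon$.*

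*Proof.* Take $\eta=\epsilon^2/2$ or $\eta=\epsilon/(2\sigma)$, respectively. If $Q>N$, read the file instead. □

It remains to replace $N$ by $n$ when $n<N$. A random entry of a random block is an independent sample from $p$, so the following result applies.

**Fact 3.6** ([5, Theorem 2]). *Identity to any known distribution on $n$ elements can be tested with error probability $\delta$ from $O((\sqrt{nL}+L)/\epsilon^2)$ independent samples.*

This covers $s\ge1/\epsilon$. For smaller $s$, we apply the statistic of [11, 2] to random parts of the domain.

**Lemma 3.7.** *Uniformity can be tested with error probability $\delta$ using $O(s\sqrt{nL}/\epsilon)$ queries.*

*Proof.* Let $C$ be a large constant and $\ell=\lceil CL\rceil$. We may assume $L\le c\epsilon^2n$ for a sufficiently small constant $c$, since otherwise the bound allows us to read the file. Choose $\ell$ random disjoint groups of $a=\lfloor n/\ell\rfloor$ elements each.

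Let $v_i=np_i-1$. The numbers $v_i^-=\max\{-v_i,0\}$ lie in $[0,1]$ and are multiples of $1/s$. Call a group *good* if their average over the group is at least $\epsilon/4$. Write $V$ for the sum of $v_i^2$ over a group. A good group has $V\ge V_0:=\epsilon a/(4s)$.

If $p$ is $\epsilon$-far from uniform, the average of $v_i^-$ over $[n]$ is at least $\epsilon/2$. The union of any fixed $\lceil\ell/4\rceil$ groups is a uniformly random set of at least $n/8$ elements. By Fact 2.1 and a union bound, at least $3\ell/4$ groups are good, except with probability $2^\ell e^{-\epsilon n/128}\le\delta/3$.

Let $\mu=640\sqrt a/V_0$, and draw a Poisson number of samples with mean $\mu n=\Theta(s\sqrt{nL}/\epsilon)$. The counts $X_i$ are independent Poisson variables with means $\mu(1+v_i)$. For each group, the statistic $\sum_i((X_i-\mu)^2-X_i)$ has mean $\mu^2V$ and variance

$$\sum_i\left(2\mu^2(1+v_i)^2+4\mu^3(1+v_i)v_i^2\right)\le4\mu^2(a+V)+4\mu^3(1+\sqrt V)V.$$

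Flag the group if its statistic exceeds $\mu^2V_0/2$. We have $\mu V_0=640\sqrt a$ and $\mu\sqrt{V_0}\ge640$. By Chebyshev's inequality, a group is flagged with probability at most $1/10$ if $V=0$, and at least $9/10$ if $V\ge V_0$.

Reject if at least half of the groups are flagged. Given the groups, the flags are independent, so this adds error at most $\delta/3$. Aborting when more than $2\mu n$ samples are requested adds at most another $\delta/3$. □

Corollary 3.5, Fact 3.6 and Lemma 3.7 give the second term of $Q_{\rm un}$. Theorem 2.2 gives the third, because an $\epsilon$-far file has $\sum_i\max\{mp_i-s,0\}\ge\epsilon m/2$. Reading the file gives the first. Theorem 3.1 follows.

## 4 Testing Identity

**Theorem 4.1.** *For every distribution $q$ on $[n]$, identity to $q$ can be tested with error probability $\delta$ using $O(Q_{\rm id})$ block queries.*

Only the term $\epsilon m$ in $Q_{\rm id}$ needs a new argument. Random hashing is a known way to shrink a domain [1], but in general it shrinks distances too. Here all discrepancies are integers, and we show that only a constant factor is lost. The algorithm appears in Figure 2.

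---

HASH-TEST$(q,\epsilon,\delta)$

1. Reject if some $mq_i$ is not an integer.
2. If $\epsilon^2N\le128L$, read the file and answer exactly.
3. Call $i$ *heavy* if $mq_i>1/\epsilon$, and *light* otherwise. Give each heavy element its own bucket. Send the light elements independently and uniformly to $R=\lceil2\epsilon m\rceil$ further buckets.
4. Apply Fact 3.6 to the induced distributions on buckets, with distance $\epsilon/16$ and error probability $\delta/2$.

Figure 2: Reducing the domain to $O(\epsilon m)$ buckets.

---

### 4.1 Analysis: Proof of Theorem 4.1

**Lemma 4.2.** *Suppose $p$ is $\epsilon$-far from $q$ and Step 3 is reached. Then the induced distributions are $\epsilon/16$-far, except with probability $\delta^2$.*

*Proof.* The discrepancies $d_i=m(p_i-q_i)$ are integers, and the negative ones have total magnitude at least $\epsilon m/2$. If heavy elements account for half of this, we are done. Otherwise, take a minimal set $I$ of light elements with $d_i<0$ and $\sum_{i\in I}|d_i|\ge\epsilon m/4$. Then $|I|\le\lceil\epsilon m/4\rceil\le\epsilon m/2$, and $|d_i|\le1/\epsilon$ on $I$.

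First place the light elements outside $I$. If at least $R/2$ of the $R$ buckets now have nonzero total discrepancy, at least $R/2-|I|\ge\epsilon m/2$ still do after $I$ is placed. Each contributes at least $1/m$ to the distance, and we are done.

Otherwise, each element of $I$ independently lands, with probability at least $1/2$, in a bucket whose total was zero. These contributions are all negative, so they cannot cancel. Apply Fact 2.1 with weights $\epsilon|d_i|$. The total magnitude is at least $\epsilon m/16$, except with probability $e^{-\epsilon^2m/64}\le\delta^2$. □

There are at most $\epsilon m$ heavy elements, so HASH-TEST makes $O((\sqrt{\epsilon mL}+L)/\epsilon^2)$ queries. To obtain Theorem 4.1, run the cheapest of HASH-TEST, the testers of Corollary 3.5 and Fact 3.6, and a full scan.

## 5 Lower Bounds

In this section $\epsilon$ is at most a sufficiently small absolute constant.

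**Theorem 5.1.** *There is a constant $C\ge1$ with the following property. Let $2\le n\le m$ and $s=\lfloor m/n\rfloor$, and let $mq_i\in\{s,s+1\}$ for all $i\in[n]$. Put $\sigma=\min\{s,1/\epsilon\}$, $K=\min\{n,N\}$ and $\rho=L/(\epsilon N)$. If a possibly adaptive tester for identity to $q$ makes $Q$ queries and has error probability $\delta$, then:*

*(a) $Q=\Omega\big(\min\{N,\ \frac\sigma\epsilon(\sqrt{KL}+L),\ N\rho^{C/\sigma}\}\big)$.*

*(b) If $s\le1/(16\epsilon)$, then $Q=\Omega\big(\min\{N,\ \frac1\epsilon\sqrt{sNL},\ N\rho^{1/(s+1)}\}\big)$.*

Note that $m/2\le ns\le m$. We may assume that the tester reads exactly $Q$ distinct blocks, and that $r=Q/N$ is below a small absolute constant. We always present the blocks in uniformly random order. Each new query then returns a uniformly random unread block. So the tester can be simulated from a uniformly random set of $Q$ blocks, even if we reveal their original positions.

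**Lemma 5.2.** $Q=\Omega(\min\{N,L/\epsilon\})$.

*Proof.* Take a file with $p=q$ and an element $i$ with $q_i\le1/2$. Overwrite with copies of $i$ the $k=\lceil\epsilon N\rceil$ blocks that contain the fewest copies of $i$. This adds at least $kB/2$ copies, so the new file is $\epsilon$-far from $q$. The tester misses all changed blocks with probability at least $(1-2r)^k\ge e^{-4rk}$. This probability must be at most $2\delta$, so $rk=\Omega(L)$. □

For the rest of the proof of Theorem 5.1 we may therefore assume, for a large constant $C_0$, that

$$\epsilon N\ge C_0L.\tag{1}$$

### 5.1 Gadgets

Our files are built from $G$ *gadgets*. Each gadget owns $g$ red and $g$ blue elements of $[n]$. A red *unit* consists of $a$ copies of each of its red elements, and a blue unit is defined likewise. A gadget consists of *pieces* at fixed locations in distinct blocks. Each piece holds a prescribed number of units, called its *capacity*. The total capacity $W$ of a gadget is even.

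A *filling* chooses the number of red units in each piece, and the other units are blue. Its *imbalance* is the total number of red units minus $W/2$. We require that $2gG\le n$, that $aW/2\le s$, and that the pieces fit in their blocks. We can then fill all remaining positions of the file in a fixed way, so that $p=q$ whenever all gadgets are balanced. For general fillings,

$$\|p-q\|_1=\frac{2ag}{m}\sum_{\text{gadgets}}|\text{imbalance}|.\tag{2}$$

A piece is *seen* if its block is read. Any $j$ given pieces of a gadget are all seen with probability at most $r^j$. Thus, if $t$ pieces are seen among $M$ given pieces of a gadget, then $\mathbb E[t(t-1)]\le M^2r^2$. For $M\ge16$, a union bound gives

$$\Pr[t>M/8]\le(8er)^{M/8}=O(r^2/M^2).\tag{3}$$

**Lemma 5.3.** *Let $P$ be a distribution on balanced fillings. Suppose that independent fillings from a distribution $P'$ give an $\epsilon$-far file, except with probability $\delta/10$. Let $\mathcal D$ be the sum, over the gadgets, of the expected divergence $\mathrm{KL}(P\|P')$ between the marginals on the seen pieces. Then $\mathcal D=\Omega(L)$.*

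*Proof.* Given the set of blocks read, the gadgets are independent. So $\mathcal D$ is the divergence between the two views from which we simulate the tester. The tester accepts them with probabilities at least $1-\delta$ and at most $1.1\delta$. By data processing, $\mathcal D$ is at least the divergence between these two Bernoulli distributions, which is $\Omega(L)$ for $\delta\le1/3$. □

We bound divergences in two standard ways:

$$\mathrm{KL}(P\|P')\le\sum\frac{(P-P')^2}{P'},\qquad \mathrm{KL}(P\|P')\le\ln\frac1\gamma\quad\text{if }P'\ge\gamma P.\tag{4}$$

Sums without an index run over outcomes, and $0/0=0$. For three distributions, define

$$\Gamma(P_-,P_0,P_+)=\sum\frac{(P_-+P_+-2P_0)^2}{P_-+P_0+P_+}.$$

We always have $\Gamma\le8$. By Cauchy–Schwarz, $\Gamma$ does not increase when the same randomized map is applied to all three distributions. To bound it from above, we may therefore reveal extra information.

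### 5.2 Coins

A *coin* is a piece that is entirely red or entirely blue. For an even number $M$ of coins, let $H_T$ be the uniform distribution on colorings with $M/2+T$ red coins. Write $\Delta^2H_T=H_{T-1}+H_{T+1}-2H_T$.

**Lemma 5.4.** *Let $M\ge16$, and consider marginals on $t\le M/8$ coins. For integers $|T|\le M/4$ and $1\le d\le M/4$:*

1. $H_T/2\le H_{T\pm1}\le2H_T$;
2. $\sum(\Delta^2H_T)^2/H_T=O(t(t-1)/M^4)$;
3. $\Gamma(H_{-d},H_0,H_d)=O(t(t-1)d^4/M^4)$;
4. $\mathrm{KL}(H_0\|H_d)=O(td^2/M^2)$.

*Proof.* Put $u=M/2+T$ and $v=M/2-T$. An outcome with $i$ red and $j$ blue coins has probability $(u)_i(v)_j/(M)_t$, in falling factorials. Hence

$$\frac{H_{T+1}}{H_T}=\frac{u+1}{u+1-i}\cdot\frac{v-j}{v},$$

and symmetrically for $H_{T-1}$. The factors lie in $[1,2]$ and $[1/2,1]$, which proves part 1.

For $t\le1$, the marginal $H_T$ is affine in $T$, so parts 2 and 3 hold trivially. Let $t\ge2$. Put $Z=vi-uj=M(i-\mathbb Ei)$, $D_1=v(u+1-i)$ and $D_2=u(v+1-j)$. Both $D_1$ and $D_2$ are $\Theta(M^2)$, and

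$$\frac{\Delta^2H_T}{H_T}=\frac{Z(Z+u-v)}{D_1D_2}-\frac j{D_1}-\frac i{D_2}=O\left(\frac{(i-\mathbb Ei)^2+t}{M^2}\right).$$

Comparison with the binomial distribution (Fact 2.1) gives $\mathbb E(i-\mathbb Ei)^4=O(t^2)$. This proves part 2.

For part 3 we may assume $td^2\le M^2$, since $\Gamma\le8$. For a fixed outcome, the second derivative of $\ln H_T$ in real $T\in[-d,d]$ is at least $-64t/M^2$. Thus $\ln H_T+32tT^2/M^2$ is convex, and $H_T\le e^{32}\max\{H_{-d},H_d\}$. Now write

$$H_{-d}+H_d-2H_0=\sum_{|T|<d}(d-|T|)\,\Delta^2H_T.$$

The coefficients sum to $d^2$, so Cauchy–Schwarz and part 2 give part 3.

For part 4, reveal the coins one at a time. The conditional probabilities of red under $H_0$ and $H_d$ lie in $[1/8,7/8]$ and differ by at most $2d/M$. Apply the chain rule. □

### 5.3 Hiding a Small Imbalance in Large Pieces

Coins of capacity $b$ can only create imbalances divisible by $b$. The next lemma hides an imbalance of a single unit as well as part 3 of Lemma 5.4 would if it allowed $d=1/b$.

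Let $b=2^J$ and $k\ge3$. A *core* consists of $M=16k$ coins of capacity $b$, together with $k+J$ pieces called *shares*. There are $k$ shares of width $b$, and one share of each width $b/2,b/4,\dots,1$. A share of width $w$ has capacity $4w$. Its *value* is its number of red units minus $2w$.

**Lemma 5.5.** *There are distributions $P_{-1},P_0,P_1$ on fillings of the core such that $P_\theta$ always has imbalance $\theta$, and the marginals on the seen pieces satisfy*

$$\mathbb E\,\Gamma(P_{-1},P_0,P_1)=O\left(\frac{r^2}{k^2b^4}\right).$$

*Proof.* For integers $x$, define

$$\phi_w(x)=\frac{2}{3w}\cos^4\frac{\pi x}{4w}\quad\text{if }|x|\le2w,\qquad\phi_w(x)=0\quad\text{otherwise}.$$

Since $\sum_{l=0}^3\cos^4(u+l\pi/4)=3/2$ for all $u$, this is a probability distribution that is uniform modulo $w$. Its mean is zero.

Let $F(u)=\cos^4u$ on $[-\pi/2,\pi/2]$, extended by zero. This function is twice continuously differentiable, is unimodal with mode $0$, and satisfies $|F''|\le12\sqrt F$. By unimodality, the maximum of $F(\pi y/4w)$ over real $y\in[x-1,x+1]$ is attained at an integer. Taylor's theorem therefore gives

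$$|\Delta^2\phi_w(x)|=O(w^{-3}),\qquad\frac{(\Delta^2\phi_w(x))^2}{\phi_w(x-1)+\phi_w(x)+\phi_w(x+1)}=O(w^{-5}).\tag{5}$$

To sample from $P_\theta$, draw the values of the shares independently, each from $\phi_w$ for its width $w$. Condition on their sum $A$ satisfying $A\equiv\theta\pmod b$, an event of probability exactly $1/b$. Set $T=(\theta-A)/b$ and color the coins according to $H_T$. The imbalance is $A+bT=\theta$, and $|T|\le2k+2\le M/4$.

Fix the set of seen pieces, and let $t$ be the number of seen coins. Call the set *typical* if $t\le M/8$ and at least two shares of width $b$ are unseen.

*Typical sets.* Choose two unseen shares of width $b$. Reveal the values of all other shares, and let $y$ be their sum. The revealed values have the same product distribution for every $\theta$. Given them, $T$ has distribution

$$\mu_\theta(T)=b\,(\phi_b*\phi_b)(\theta-y-bT).$$

Each of the two hidden shares still has marginal $\phi_b$, because the other one is uniform modulo $b$ before conditioning. So $\mu_\theta$ has mean $(\theta-y)/b$, which is affine in $\theta$. It follows that $\nu=\mu_{-1}+\mu_1-2\mu_0$ satisfies

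$$\sum_T\nu(T)=\sum_TT\nu(T)=0.$$

The supports of the three distributions $\mu_\theta$ lie in an interval $I\subseteq[-M/4,M/4]$ of at most $11$ integers. By (5), $|\nu(T)|=O(b^{-2})$. Summing by parts twice gives

$$\sum_T\nu(T)H_T=\sum_{T\in I}c_T\,\Delta^2H_T,\qquad c_T=\sum_{T'>T}(T'-T)\nu(T')=O(b^{-2}).$$

By part 1 of Lemma 5.4, the denominator in $\Gamma$ is at least $\sum_{T'}\mu_0(T')H_{T'}\ge2^{-10}H_T$ for every $T\in I$. Part 2 then gives $\Gamma=O(t(t-1)/(M^4b^4))$. Typical sets thus contribute $O(r^2/(k^2b^4))$ to the expectation.

*Other sets.* Let $w=b2^{-j}$ be the largest width of an unseen share, and choose one such share. Reveal $T$ and the vector $z$ of all other share values, and let $y$ be their sum. Given $T$, the coins carry no further information. The pair $(z,T)$ has probability

$$b\,\pi(z)\,\phi_w(\theta-y-bT),$$

where $\pi$ is the unconditioned product distribution. For each $z$, at most seven values of $T$ make this nonzero for some $\theta$. By (5), $\Gamma=O(bw^{-5})=O(32^j/b^4)$. If all shares are seen, the same bound holds with $j=J+1$, because $\Gamma\le8$.

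By (3), an atypical set with $j=0$ occurs with probability at most $kr^{k-1}+(8er)^{2k}$. A value $j\ge1$ requires $k+j-1$ specific shares to be seen. The total contribution of atypical sets is therefore

$$O(b^{-4})\Big(kr^{k-1}+(8er)^{2k}+\sum_{j\ge1}32^jr^{k+j-1}\Big)=O\left(\frac{r^2}{k^2b^4}\right),$$

since $k\ge3$ and $r\le1/64$. □

### 5.4 Proof of Theorem 5.1

**Part (b).** Take $a=1$, $g=B$ and $G=\lfloor n/(2B)\rfloor$. A gadget consists of $M=2s$ coins of capacity one, each filling a block. They fit because $GM\le N$. By (1), $n/(2B)\ge N/(4s)\ge1$, so $G\ge N/(8s)$. Let

$$\lambda=\frac{\epsilon N}{2G}\le4\epsilon s\le\frac14,\qquad P=H_0,\qquad P'=H_0+\lambda\,\Delta^2H_0.$$

Under $P'$ a gadget is imbalanced with probability $2\lambda$. So at least $\lambda G$ gadgets are imbalanced, except with probability $e^{-\lambda G/4}\le\delta/10$. The file is then $\epsilon$-far by (2).

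We bound the divergence of one gadget by (4), using $P'\ge(1-2\lambda)P$. It vanishes when $t\le1$ coins are seen. There are three ranges with $t\ge2$.

- The range $t\le M/8$ contributes $O(\lambda^2r^2/s^2)$, by part 2 of Lemma 5.4.
- If $M/8<t\le s$, every outcome extends to a balanced coloring. It therefore has probability at least $2^{-M}\ge2^{-8t}$ under $P$, and the divergence is $O(\lambda^22^{8t})$. Each such $t$ has probability at most $2^{8t}r^t$. This range contributes $O(\lambda^2\sum_{t\ge\max\{2,M/8\}}(2^{16}r)^t)=O(\lambda^2r^2/s^2)$.
- The range $t\ge s+1$ has probability at most $(4r)^{s+1}$, and the divergence is $O(\lambda)$.

Thus $\mathcal D=O(\epsilon^2Q^2/(sN)+\epsilon N(4r)^{s+1})$. Lemma 5.3 gives (b).

We also record how the middle terms of (a) and (b) compare. When $s\le1/(16\epsilon)$, we have $\sigma=s$, $K\ge\epsilon N\ge L$ and $Ks\le N\min\{B,s\}$. Therefore

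$$\frac\sigma\epsilon\left(\sqrt{KL}+L\right)\le2\sqrt{\min\{B,s\}}\cdot\frac{\sqrt{sNL}}{\epsilon}.\tag{6}$$

**Part (a), Case 1: $\epsilon s\ge10^{-5}B$.** Take $a=B$, $g=1$ and $G=\lfloor n/2\rfloor$. A gadget consists of $M=2\lfloor s/B\rfloor$ coins of capacity one, each filling a block. Then $M\ge10^{-5}/\epsilon\ge16$ and $N/6\le GM\le N$. Let $d=\lceil12\epsilon M\rceil$, so that $d=O(\epsilon M)$ and $d\le M/4$. By (2), the file is $\epsilon$-far if at least $G/4$ gadgets have imbalance $\pm d$. Let $P=H_0$.

If $G\ge64L$, take $P'=\frac12H_0+\frac14H_d+\frac14H_{-d}$. The file is far except with probability $e^{-G/16}\le\delta/10$. By (3), (4) and part 3 of Lemma 5.4,

$$\mathcal D=O(Gr^2d^4/M^2)=O(Q^2\epsilon^4/G).$$

If $G<64L$, take $P'=\gamma H_0+(1-\gamma)H_d$ with $\gamma=\delta^{8/G}/4$. At least half of the gadgets are imbalanced, except with probability $2^G\gamma^{G/2}=\delta^4\le\delta/10$. For $t\le M/8$, convexity and part 4 of Lemma 5.4 bound the divergence by $O(t\epsilon^2)$. The event $t>M/8$ has probability at most $8r$, and there we use the bound $\ln(1/\gamma)$. As $G\ln(1/\gamma)=O(L)$, we get $\mathcal D=O(Q\epsilon^2+rL)$.

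Since $r$ is small, in both subcases Lemma 5.3 gives $Q=\Omega((\sqrt{nL}+L)/\epsilon^2)$. This implies (a).

**Case 2: $\epsilon s<10^{-5}B$ and $\min\{B,s\}<120$.** Here $s\le1/(16\epsilon)$. So (a) follows from (b), (6) and $\rho\le1$.

**Case 3: $\epsilon s<10^{-5}B$ and $\min\{B,s\}\ge120$.** Here $n\ge m/(2s)\ge\epsilon N$, so $K\ge C_0L$ by (1). Put $a=\lceil100\epsilon s\rceil$, $s'=s/a$ and $B'=B/a$. Then $\sigma/200\le s'\le\sigma$ and $\min\{s',B'\}\ge120$. Let $b$ be the largest power of two not exceeding $\min\{s',B'\}/120$, and set

$$k=\left\lfloor\frac{s'}{40b}\right\rfloor,\qquad g=\left\lfloor\frac{B'}{8b}\right\rfloor,\qquad G=\left\lfloor\frac n{4g}\right\rfloor.$$

The ratio $g/\max\{1,B/s\}$ lies in $[14,30]$. Hence $n/(4g)\ge K/240\ge1$, and

$$\frac n{8g}\le G\le K,\qquad 3\le k\le\frac{6N}K,\qquad\frac{s'}{80}\le kb\le\frac{s'}{40}.$$

A gadget consists of a core with parameters $k,b$ and of $16kb$ *small coins* of capacity one. Its total capacity is $W\le40kb\le s'$, so $aW\le s$.

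*The pieces fit.* A gadget has at most $W\le1/\epsilon\le N/2$ pieces. Place the gadgets one at a time. At every stage, at least half of the blocks hold at most $2GW/N$ units, and we put the next gadget's pieces in distinct such blocks. In the end, the number of gadget entries in any block is at most

$$ag\left(\frac{2GW}N+4b\right)\le\frac{ns}{2N}+\frac B2\le B.$$

*The distributions.* Let $\lambda=\epsilon m/(2agG)$. Then $\lambda\le8\epsilon s'\le1/12$, and $\lambda G\ge4\epsilon N$ because $ag\le B/8$. With $P_\theta$ from Lemma 5.5 and $H_T$ now referring to the small coins, define

$$P=\frac13\sum_{\theta=-1}^1P_\theta\otimes H_{-\theta},\qquad P'=P+\lambda\,(P_{-1}+P_1-2P_0)\otimes H_0.$$

All fillings under $P$ are balanced, and $P'\ge(1-6\lambda)P\ge P/2$. Under $P'$ a gadget is imbalanced with probability $2\lambda$. By (2), the file is $\epsilon$-far except with probability $e^{-\lambda G/4}\le\delta/10$.

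*The divergence.* Suppose at most $2kb$ small coins of a gadget are seen. By part 1 of Lemma 5.4, the marginals satisfy

$$P'\ge\tfrac1{12}(P_{-1}+P_0+P_1)\otimes H_0.$$

By (4), the divergence is then at most $12\lambda^2\,\Gamma(P_{-1},P_0,P_1)$. By (3), more small coins are seen with probability at most $(8er)^{2kb}$, and in that event the divergence is $O(\lambda)$. Lemma 5.5 now gives

$$\mathcal D=O\left(\frac{G\lambda^2(rk)^2}{(kb)^4}+G\lambda(8er)^{2kb}\right)=O\left(\frac{Q^2\epsilon^2}{K\sigma^2}+\epsilon N(16er)^{2kb}\right).$$

By Lemma 5.3, either $Q=\Omega(\sigma\sqrt{KL}/\epsilon)$ or $r=\Omega(\rho^{1/(2kb)})$. Since $L\le K$ and $kb=\Theta(\sigma)$, this proves (a). □

### 5.5 Optimality of the Testers

We first show that the third term of (a) can be dropped when $\sigma\ge\ln(1/\epsilon)$. This is clear if $\rho\ge1$. Otherwise $L\le N$. Write the middle term of (a) as $\beta N$. Then $\beta\le2\epsilon^{-2}\sqrt{L/N}$, that is, $\rho\ge\epsilon^3\beta^2/4$. As $\epsilon$ is small, $\sigma\ge2C$, and so

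$$\rho^{C/\sigma}\ge e^{-3C}\min\{\beta,1\}/2.\tag{7}$$

**Corollary 5.6.** *For all $n\ge2$, $m$, $B$ and $\delta\le1/3$, identity testing has worst-case complexity $\Theta(Q_{\rm id})$.*

*Proof.* Theorem 4.1 is the upper bound. The lower bound is trivial for $m=1$. If $m\ge2$ and $\epsilon m<2$, Lemma 5.2 applied to a target on two elements gives $\Omega(N)$. Otherwise, apply Theorem 5.1(a) to a target supported on $\min\{n,\lfloor\epsilon m\rfloor\}$ elements. Then $\sigma\ge\lfloor1/\epsilon\rfloor$, and (7) removes the third term. □

**Corollary 5.7.** *Let $n\ge2$ divide $m$. Uniformity testing has complexity $\Theta(Q_{\rm un})$ if $s\ge\ln(1/\epsilon)$ or $Q_{\rm un}\le N^{0.99}$. In all cases it requires $\Omega\big(Q_{\rm un}/\sqrt{\min\{B,s,\ln(1/\epsilon)\}}\big)$ queries.*

*Proof.* By Lemma 5.2 we may assume (1). If $s\ge\ln(1/\epsilon)$, use (a) and (7). Otherwise $\sigma=s\le1/(16\epsilon)$, and (b) and (6) give the last claim. Suppose in addition that $Q_{\rm un}\le N^{0.99}$. If $s\le100C$, the loss in (6) is a constant. If $s>100C$, then $\rho\ge1/N$ shows that the third term of (a) is at least $N^{0.99}$, so (a) gives $\Omega(Q_{\rm un})$. □

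## 6 Open Problems

For uniformity, a gap of at most $O(\sqrt{\min\{B,s\}})$ remains when $s<\ln(1/\epsilon)$ and $Q_{\rm un}>N^{0.99}$. We do not know which bound is closer to the truth there. It would also be interesting to determine the best dependence on $\zeta$ in Corollary 3.5, and the block complexity of each individual target $q$, in the spirit of [11].
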